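\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[cm]{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{ppt}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\dv}{div}

\title{Global approximate and null controllability of a class of\\ shear-thinning fluids with no-slip walls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider an incompressible fluid in a smooth bounded connected domain of $\R^N$, $N\in\{2,3\}$, with the no-slip condition, driven by a force supported in an arbitrary non-empty open set. The viscous stress is an isotropic, suitably monotone function of the strain rate $D$ which differs from $\mu D+\nu|D|^{p-2}D$ by a bounded term. Here $\nu>0$, $1<p<2$, and either $\mu>0$, or $\mu=0$ and $p>\frac{2(N+1)}{N+2}$. We prove global approximate controllability in $L^2$ in arbitrarily small time. If moreover the viscosity is at least of order $|D|^{p-2}$ at small strain rates, as in the power-law, Herschel--Bulkley and Casson models, every state of finite energy can be brought exactly to rest in arbitrarily small time. The controls are smooth and work for all weak solutions satisfying the strong energy inequality. The proof uses the mean stress that the nonlinear viscosity extracts from rapidly oscillating potential flows. We also show that the corresponding statements are false for the scalar parabolic $p$-Laplacian with $1<p<2$ when the control region is not dense.
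\end{abstract}

\section{Introduction}

We study the controllability of the following system of generalized Newtonian fluids:
\begin{equation}\label{eq:0}
\left\{
\begin{array}{ll}
\partial_t y+\dv(y\otimes y)-\dv\left(F(|Dy|)Dy\right)+\nabla\pi=\chi_\omega\varphi&\text{ in }Q_T\\
\dv y=0&\text{ in }Q_T\\
y=0&\text{ on }\Sigma_T\\
y(0)=y^0&\text{ in }\Omega.
\end{array}
\right.
\end{equation}
Here $\Omega\subset\R^N$, $N\in\{2,3\}$, is a bounded connected open set with $C^\infty$ boundary, $Q_T=(0,T)\times\Omega$, $\Sigma_T=(0,T)\times\partial\Omega$, $Dy$ is the symmetric part of $\nabla y$, and $\chi_\omega$ is the indicator function of a non-empty open set $\omega\subset\Omega$. We fix $p\in(1,2)$, $\nu>0$ and $\mu\ge0$, and we set
\[
q=p\quad\text{if }\mu=0,\qquad q=2\quad\text{if }\mu>0.
\]
The viscosity $F:(0,\infty)\to(0,\infty)$ and the exponent $q$ are subject to three assumptions:
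\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $F$ is of class $C^1$, and $(sF(s))'\ge c\,(1+s)^{q-2}$ for some $c>0$ and all $s>0$;
\item\label{A2} the function $s\mapsto sF(s)-\mu s-\nu s^{p-1}$ is bounded on $(0,\infty)$;
\item\label{A3} $q>\frac{2(N+1)}{N+2}$.
\end{enumerate}
Assumption \ref{A3} always holds if $\mu>0$. If $\mu=0$, it means $\frac32<p<2$ for $N=2$ and $\frac85<p<2$ for $N=3$. The yield stress $\tau_*=\lim_{s\to0}sF(s)$ is allowed to be positive. We write $S(M)=F(|M|)M$, with $S(0)=0$, and $A_m(M)=|M|^{m-2}M$ for a number or a matrix $M$.

Let $\cV$ be the space of divergence-free fields in $C_c^\infty(\Omega)^N$. Its closures in $L^2$ and in $W^{1,m}$ are denoted by $H$ and $V_m$. We write $\|\cdot\|_m$ for the norm of $L^m(\Omega)$, and $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Given $y^0\in H$, a \emph{weak solution} of \eqref{eq:0} is a field $y\in C_w([0,T];H)\cap L^q(0,T;V_q)$ with $y(0)=y^0$, together with a measurable symmetric stress $\mathsf S$, such that:
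\begin{itemize}
\item $\mathsf S=S(Dy)$ where $Dy\neq0$, and $|\mathsf S|\le\tau_*$ elsewhere;
\item $\partial_ty+\dv(y\otimes y-\mathsf S)=\chi_\omega\varphi$ against test fields in $\cV$;
\item for $t_0=0$ and for almost every $t_0\in(0,T)$, the following energy inequality holds for all $t\in[t_0,T]$:
\end{itemize}
\begin{equation}\label{eq:energy}
\frac12\|y(t)\|^2+\int_{t_0}^t\!\int_\Omega\mathsf S:Dy\le\frac12\|y(t_0)\|^2+\int_{t_0}^t(\chi_\omega\varphi,y).
\end{equation}
For the existence of weak solutions we refer to \cite{Wolf,DRW} and, in the presence of a yield stress, to \cite{ER,BMR}. Inequality \eqref{eq:energy} is inherited from the approximate solutions, because they converge strongly in $L^2(Q_T)$ and the dissipation is lower semicontinuous by monotonicity. Uniqueness is not known in general. Our results apply to every weak solution.

The starting point of this work is the paper of C\^indea and Lacour \cite{CL} on the scalar equation with diffusion $\dv(F(|\nabla y|)\nabla y)$. They propose to obtain global null controllability in small time by combining approximate controllability with a finite stopping time, and they ask in their conclusion whether this can be done for power-law and Carreau--Yasuda fluids. Stopping times for shear-thinning fluids are studied in \cite{CCL}. Local null controllability is known for gradient-dependent scalar diffusions \cite{FLTM} and for a class of shear-thickening fluids \cite{CLMT}. For the Navier--Stokes equations, Coron's return method \cite{Coron} led to small-time global controllability under Navier slip conditions \cite{CMS}. The no-slip case, a question of J.-L.~Lions, is settled in the recent preprints of Huang, Liu and Zhuo \cite{HLZ} and of Liao, L\"u, Wang and Zhang \cite{LLWZ}. These proofs use linear Stokes layers and strong solutions. We know of no small-time global controllability result for a shear-thinning fluid with a localized control.

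Our approach uses the nonlinearity of the viscosity as the control mechanism. Fix an open ball $B$ with $\overline B\subset\omega$, let $\mathbb P$ be the Leray projection onto $H$, and set
\[
\cU=\{\mathbb Pf:\ f\in C_c^\infty(B)^N\}.
\]
A field $U\in\cU$ is smooth on $\overline\Omega$, tangent to $\partial\Omega$, and equal to the gradient of a harmonic function outside $B$. In a Newtonian fluid such a flow creates no viscous force outside $B$. In a shear-thinning fluid these flows create almost any force.

\begin{thm}\label{thm:density}
Let $1<p<2$ and $1<m<\infty$. The functionals
\[
f_0+\dv\sum_{i=1}^IA_p(DW_i),\qquad f_0\in C_c^\infty(B)^N,\quad I\ge1,\quad W_1,\dots,W_I\in\cU,
\]
are dense in $V_m^*$.
\end{thm}

From this we deduce our main result.

\begin{thm}\label{thm:approx}
Assume \ref{A1}--\ref{A3}. For all $T>0$, $y^0,y^1\in H$ and $\eta>0$, there is a control $\varphi\in C_c^\infty((0,T)\times\omega)^N$ such that every weak solution of \eqref{eq:0} satisfies
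\[
\|y(T)-y^1\|\le\eta.
\]
\end{thm}

When the viscosity is singular at rest, the stopping time argument of \cite{CL} gives an exact result.

\begin{thm}\label{thm:exact}
Assume \ref{A1}--\ref{A3}, and assume that $F(s)\ge c\,s^{p-2}$ on $(0,1]$ for some $c>0$. For all $T>0$ and $y^0\in H$, there is a control $\varphi\in C_c^\infty((0,T)\times\omega)^N$ such that every weak solution of \eqref{eq:0} satisfies
\[
y(T)=0.
\]
\end{thm}

Assumptions \ref{A1} and \ref{A2} are checked by direct computation for the usual models.

\begin{coro}
Let $\nu>0$ and $1<p<2$. Suppose that $\mu>0$, or that $\mu=0$ and $p>\frac{2(N+1)}{N+2}$.
\begin{enumerate}[label=(\roman*)]
\item If $F(s)=\mu+\nu s^{p-2}+\tau_*/s$ with $\tau_*\ge0$ (power-law, Herschel--Bulkley, Sisko and Casson fluids), then \eqref{eq:0} is globally approximately controllable and globally null controllable in any time.
\item If $F(s)=\mu+\nu(\kappa+s^a)^{(p-2)/a}$ with $\kappa>0$ and $a\ge p-1$ (Carreau--Yasuda fluids), then \eqref{eq:0} is globally approximately controllable in any time.
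\end{enumerate}
\end{coro}

The pressure is essential in these results. Indeed, consider the scalar problem
\begin{equation}\label{eq:scalar}
\partial_t\mathsf v-\dv(|\nabla\mathsf v|^{p-2}\nabla\mathsf v)=\chi_\omega\varphi\ \text{ in }Q_T,\qquad\mathsf v=0\ \text{ on }\Sigma_T,\qquad\mathsf v(0)=y^0,
\end{equation}
solved in $C([0,T];L^2(\Omega))\cap L^p(0,T;W^{1,p}_0(\Omega))$. It has an obstruction of the type found by D\'iaz and Ramos \cite{DR} for fast diffusion.

\begin{ppt}\label{ppt:scalar}
Let $1<p<2$, $T>0$ and $\Omega\setminus\overline\omega\neq\emptyset$. There is a non-negative $y^0\in C_c^\infty(\Omega)$ such that the solution of \eqref{eq:scalar} satisfies $\|\mathsf v(T)\|\ge1$ for every $\varphi\in L^2(Q_T)$.
\end{ppt}

Thus Corollary 1.2 of \cite{CL}, and Corollary 1.1 there for $p<2$, do not hold as stated. No result of \cite{CL} is used below.

To prove Theorem \ref{thm:approx}, we make the fluid oscillate like $g(t/\eps)U$ with $U\in\cU$. If the periodic function $g$ is suitably asymmetric, this produces a mean stress proportional to $A_p(DU)$. Fast switching between several fields $U$ adds up these stresses, as in the convexification step of Agrachev and Sarychev \cite{AS}. Since $U$ slips along the wall, we construct a boundary layer, whose profile solves a one-dimensional $q$-Laplace equation. We conclude by a relative energy estimate with an energy defect, in the spirit of \cite{AF}. Oscillating fields of $\cU$ and their boundary layers also appear in \cite{HLZ,LLWZ}. There the amplitude grows like the square root of the frequency, and the mean effect comes from convection. Here the amplitude is fixed before the frequency, and convection is only an error term.

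Throughout, $m'$ is the conjugate exponent of $m$, $\langle\cdot\rangle$ is the mean over a period, $z(x)=\operatorname{dist}(x,\partial\Omega)$, $(\nabla w)_{ij}=\partial_jw_i$ and $(\dv M)_i=\sum_j\partial_jM_{ij}$. The letters $c$ and $C$ denote positive constants that may change from line to line. We freely use the Hardy and Korn inequalities $\|w/z\|_m+\|\nabla w\|_m\le C\|Dw\|_m$ on $V_m$, $1<m<\infty$, and the bound
\begin{equation}\label{eq:holder}
|A_m(M)-A_m(M')|\le C|M-M'|^{m-1}\qquad(1<m\le2).
\end{equation}

Section \ref{sec:density} proves Theorem \ref{thm:density}. Section \ref{sec:layer} constructs the boundary layer. Section \ref{sec:control} proves Theorems \ref{thm:approx} and \ref{thm:exact} and Proposition \ref{ppt:scalar}.

\section{Stresses generated by potential flows}\label{sec:density}

Let $\mathbb M$ be the Euclidean space of symmetric trace-free $N\times N$ matrices, and let $\Omega'=\Omega\setminus\overline B$, which is connected.

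\begin{lem}\label{lem:sep}
Let $x_1\ne x_2$ be points of $\Omega'$ and let $\xi_1,\xi_2\in\mathbb M$. If $\xi_1:DU(x_1)+\xi_2:DU(x_2)=0$ for all $U\in\cU$, then $\xi_1=\xi_2=0$.
\end{lem}

\begin{proof}
Let $\Gamma$ be the fundamental solution of the Laplacian. The function $\sum_i\xi_i:\nabla^2\Gamma(\cdot-x_i)$ has zero total flux through $\partial\Omega$. By adding a function harmonic in $\Omega$, we obtain a function $h$ with zero normal derivative on $\partial\Omega$. For $f\in C_c^\infty(B)^N$ we have $\mathbb Pf=f-\nabla\theta$, where $\Delta\theta=\dv f$ with the homogeneous Neumann condition. Green's formula gives
\[
\int_Bh\dv f=\sum_i\xi_i:\nabla^2\theta(x_i)=0 .
\]
So $h$ is constant in $B$, and by analyticity in the connected set $\Omega\setminus\{x_1,x_2\}$. But $\xi_i:\nabla^2\Gamma(x)$ is a non-zero multiple of $(\xi_ix\cdot x)|x|^{-N-2}$, which is unbounded near $0$ unless $\xi_i=0$.
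\end{proof}

The next proof adapts the argument behind the equimeasurability theorem of Plotkin and Rudin; see \cite{Rudin}.

\begin{proof}[Proof of Theorem \ref{thm:density}]
Since $A_p$ is odd and homogeneous, the functionals in the statement form a linear space. Let $w\in V_m$ be annihilated by this space. By reflexivity and the Hahn--Banach theorem, it suffices to show that $w=0$. We have $w=0$ in $B$, and $\int_{\Omega'}A_p(DU):Dw=0$ for all $U\in\cU$.

Let $\mathbb S$ be the unit sphere of $\mathbb M$. By rotation invariance, $|M|^p=c\int_{\mathbb S}|\xi:M|^p\,d\xi$ on $\mathbb M$. Differentiating this identity and writing $\ell_U(x,\xi)=\xi:DU(x)$, we get
\begin{equation}\label{eq:ridge}
\int_{\Omega'}\int_{\mathbb S}A_p(\ell_U)\,(\xi:Dw)\,d\xi\,dx=0\qquad(U\in\cU).
\end{equation}
By Lemma \ref{lem:sep} and analyticity, there is $U_0\in\cU$ with $DU_0\ne0$ almost everywhere in $\Omega'$. On $\mathcal X=\{(x,\xi)\in\Omega'\times\mathbb S:\ell_{U_0}>0\}$, define a finite signed measure and continuous functions by
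\[
d\mathfrak m=\ell_{U_0}^{p-1}(\xi:Dw)\,d\xi\,dx,\qquad h_U=\ell_U/\ell_{U_0}.
\]
Note that $|h_U|^{p-1}$ is integrable for $|\mathfrak m|$. The integrand of \eqref{eq:ridge} is even in $\xi$, so \eqref{eq:ridge} applied to $tU_0-U$ gives $\int_{\mathcal X}A_p(t-h_U)\,d\mathfrak m=0$ for all $t\in\R$. This means that $A_p*\mathfrak m_U=0$, where $\mathfrak m_U$ is the image of $\mathfrak m$ under $h_U$.

Away from the origin, the Fourier transform of $A_p:\R\to\R$ is a multiple of $\operatorname{sgn}(k)|k|^{-p}$. The multiple is not zero, since $A_p$ is not a polynomial. Hence every $\psi$ with $\widehat\psi\in C_c^\infty(\R\setminus\{0\})$ is the convolution of $A_p$ with a Schwartz function, and $\psi*\mathfrak m_U=0$ by Fubini's theorem. The continuous function $\widehat{\mathfrak m_U}$ therefore vanishes. In particular,
\[
\int_{\mathcal X}\exp(ih_U)\,d\mathfrak m=0\qquad(U\in\cU).
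\]

The functions $\exp(ih_U)$ span an algebra of bounded continuous functions which contains the constants and is stable under conjugation. It separates the points of $\mathcal X$. Indeed, if it does not separate $(x,\xi)$ and $(x',\xi')$, then all $h_U$ agree at these points, so there is $t>0$ with $\xi:DU(x)=t\,\xi':DU(x')$ for all $U$. Lemma \ref{lem:sep} gives $x=x'$ and $\xi=t\xi'$, hence $\xi=\xi'$. By the Stone--Weierstrass theorem and tightness, such an algebra determines finite Radon measures. Thus $\mathfrak m=0$, so $Dw=0$ in $\Omega'$, and $w=0$ by Korn's inequality.
\end{proof}

\section{Oscillating boundary layers}\label{sec:layer}

We assume \ref{A3}, so that $q>\frac32$, and we set
\[
r=\frac2{3-q}\in\Big(\frac43,q\Big],\qquad\gamma=\frac{2-q}q\in\Big[0,\frac13\Big).
\]
Then $1/r'=(q-1)/2$, and $V_r$ is compactly embedded in $H$. Let $\nu_q=\nu$ if $\mu=0$, and $\nu_q=\mu$ otherwise. To a period $\eps>0$ we associate the layer thickness
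\[
\delta=(2^{-q/2}\nu_q\,\eps)^{1/q}.
\]

\begin{ppt}\label{ppt:layer}
There are a constant $C_*$ and a Lipschitz $1$-periodic function $g$, with $g(0)=0$ and $\langle A_p(g)\rangle\neq0$, with the following property. For every $U\in\cU$ and all small $\eps>0$, there is a divergence-free field $\beta=b+u$ on $Q_1$ such that:
\begin{enumerate}[label=(\roman*)]
\item $b$ is Lipschitz, $b=-g(t/\eps)U$ on $\Sigma_1$, and
\[
|Db|\le\frac{C\delta}{(\delta+z)^2}+\varpi_\eps,\qquad\|Db(t)\|_1\le C_*\|U\|_\infty+1,
\]
where $0\le\varpi_\eps(x)\le C$ and $\varpi_\eps\to0$ pointwise in $\Omega$;
\item $u=0$ if $\mu=0$, and otherwise $u\in H^1(0,1;V_2^*)\cap L^m(0,1;V_m)$ for all finite $m$;
\item $b$ and $u$ tend to $0$ in $L^\infty(0,1;L^2(\Omega))$ and in $L^m(Q_1)$ for all finite $m$, and $D\beta\to0$ in measure;
\item $\partial_t\beta-\dv\left(\mu D\beta+\nu A_p(D\beta)\right)\to0$ in $L^{q'}(0,1;V_r^*)$.
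\end{enumerate}
The limits are taken as $\eps\to0$, and $C$ may depend on $U$ but not on $\eps$.
\end{ppt}

\subsection{The one-dimensional profile}

A periodic solution of the nonlinear layer equation converges at infinity to a constant which is not explicit. We need this constant to vanish while $\langle A_p(g)\rangle$ does not.

\begin{lem}\label{lem:profile}
There is a Lipschitz function $Z(s,\zeta)$ on $\R\times[0,\infty)$, $1$-periodic in $s$, such that
\begin{equation}\label{eq:profile}
\partial_sZ=\partial_\zeta\sigma,\qquad\sigma=A_q(\partial_\zeta Z),
\end{equation}
\begin{equation}\label{eq:decay}
|Z|+(1+\zeta)|\partial_\zeta Z|\le C(1+\zeta)^{-3},
\end{equation}
and such that $g=Z(\cdot,0)$ satisfies $g(0)=0$ and $\langle A_p(g)\rangle\neq0$.
\end{lem}

\begin{proof}
Suppose first that $q=2$. The step function with values $2,-1,-1$ on the three thirds of a period has mean zero, whereas its image by $A_p$ has mean $(2^{p-1}-2)/3\neq0$. A long enough partial sum $g=\operatorname{Re}\sum_{k\ge1}g_k\exp(2\pi iks)$ of its Fourier series satisfies $\langle A_p(g)\rangle\ne0$, and it vanishes somewhere. We take $Z=\operatorname{Re}\sum_kg_k\exp(2\pi iks-(1+i)\sqrt{\pi k}\,\zeta)$ and translate in $s$.

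Now let $q=p$. We call \emph{profile} any Lipschitz solution $Z$ of \eqref{eq:profile}, periodic in $s$ with any period, such that $Z-Z_\infty$ satisfies \eqref{eq:decay} for some constant $Z_\infty$.

\emph{Step 1: periodic solutions.} Let $g$ be Lipschitz and periodic. Monotone operator theory \cite[Chapters 2 and 3]{Lions} provides a periodic solution of \eqref{eq:profile} on $0<\zeta<L$, $L\ge1$, with $Z=g$ at $\zeta=0$ and $\sigma=0$ at $\zeta=L$. Periodic solutions that are ordered at $\zeta=0$ are ordered everywhere, as one sees by testing with the positive part of their difference over a period. Comparison with constants and with $Z(\cdot+h,\cdot)+|h|\,\|g'\|_\infty$ gives
\[
|Z|\le\|g\|_\infty,\qquad|\partial_\zeta\sigma|=|\partial_sZ|\le\|g'\|_\infty .
\]
By the mean value theorem on unit intervals, $\sigma$ and $\partial_\zeta Z$ are then bounded in terms of $\|g\|_{W^{1,\infty}}$ only. Moreover $\langle\sigma\rangle=0$ for every $\zeta$, and $\partial_\zeta\langle\sigma Z\rangle=\langle|\partial_\zeta Z|^p\rangle$. Along a sequence $L\to\infty$, the functions $Z$ and $\partial_\zeta Z$ converge locally uniformly. The limit solves \eqref{eq:profile} on the half-line with the same bounds, it satisfies $\langle\sigma\rangle=0$, and
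\[
I(\zeta):=\int_\zeta^\infty\langle|\partial_\zeta Z|^p\rangle=-\langle\sigma Z\rangle(\zeta)<\infty .
\]

\emph{Step 2: this solution is a profile.} Fix $\zeta$ with $I=I(\zeta)>0$, and let $l>0$. Set $\overline Z(s)=\int\varrho\,Z(s,\cdot)$, where $\varrho\ge0$ is smooth, supported in $(\zeta,\zeta+l)$, of integral one, and $|\varrho'|\le Cl^{-2}$. Since $\overline Z'=-\int\varrho'\sigma$, H\"older's inequality gives
\[
\operatorname{osc}\overline Z\le Cl^{\frac1p-2}I^{\frac1{p'}},\qquad\big\langle|Z(\cdot,\zeta)-\overline Z|^p\big\rangle^{\frac1p}\le l^{\frac1{p'}}I^{\frac1p}.
\]
We have $1/p=(1+\gamma)/2$, so the choice $l=I^{-\gamma/(2-\gamma)}$ yields
\begin{equation}\label{eq:osc}
\big\langle|Z-\langle Z\rangle|^p\big\rangle^{1/p}(\zeta)\le CI(\zeta)^{1/(2-\gamma)}.
\end{equation}
This also holds if $I(\zeta)=0$. Since $\langle\sigma\rangle=0$, it follows that $I\le C(-I')^{1/p'}I^{1/(2-\gamma)}$, that is, $-I'\ge cI^{2/(2-\gamma)}$. Hence $I(\zeta)\le C\zeta^{1-2/\gamma}$.

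For $R\ge1$, the function $Z^R(s,\zeta)=R^{1/\gamma}Z(s,R\zeta)$ solves \eqref{eq:profile}, and $\int_1^\infty\langle|\partial_\zeta Z^R|^p\rangle\le C$. We use the interior gradient estimate \cite[Chapter VIII, \S5]{DiB}: for a weak solution of the parabolic $p$-Laplace equation in dimension $d$, with $p>\max\{1,2d/(d+2)\}$, the supremum of the gradient on a compact subcylinder is bounded in terms of the two cylinders and the $L^p$ norm of the gradient. It applies to $Z^R$, which may be viewed as a solution in dimension two, and gives $|\partial_\zeta Z^R(s,2)|\le C$. Thus $|\partial_\zeta Z|\le C(1+\zeta)^{-1-1/\gamma}$. So $Z$ has a limit as $\zeta\to\infty$, which is independent of $s$ by \eqref{eq:osc}. As $1/\gamma>3$, $Z$ is a profile.

\emph{Step 3: some profile satisfies $\langle A_p(Z(\cdot,0)-Z_\infty)\rangle\ne0$.} Suppose the contrary. Translates in $\zeta$ of profiles are profiles, so
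\begin{equation}\label{eq:absurd}
\langle A_p(Z(\cdot,\zeta)-Z_\infty)\rangle=0\quad\text{for every profile $Z$ and every }\zeta\ge0 .
\end{equation}
Let $Z^0$ be the profile constructed above for $g=\cos2\pi s$. Then $Z^0_\infty=0$, by \eqref{eq:absurd} and the strict monotonicity of $A_p$. For an integer $k\ge1$, let $Z^k$ be the profile for the $2k$-periodic datum equal to $\cos2\pi s$ on $[0,k]$ and to $1$ on $[k,2k]$. The functions $Z^k$ are uniformly bounded and uniformly Lipschitz. By \eqref{eq:absurd}, $Z^k_\infty$ is the unique solution $\kappa$, independent of $k$, of
\begin{equation}\label{eq:kappa}
\langle A_p(\cos2\pi s-\kappa)\rangle+A_p(1-\kappa)=0 .
\end{equation}

Let $W$ be either $Z^k-Z^0$ on $0<s<k$, or $Z^k-1$ on $k<s<2k$. Then $W=0$ at $\zeta=0$ and $\partial_sW=\partial_\zeta P$, where $P$ is the difference of the fluxes. By \eqref{eq:holder} and the boundedness of the gradients, $P\,\partial_\zeta W\ge c(|P|^{p'}+|\partial_\zeta W|^2)$. We test with $W\exp(-\zeta/R)$ and use $R^{-1}|PW|\le\frac12P\,\partial_\zeta W+CR^{-p}$. This gives
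\[
\frac1k\iint|\partial_\zeta W|^2\exp(-\zeta/R)\,d\zeta\,ds\le C\Big(\frac Rk+R^{1-p}\Big).
\]
With $R=\sqrt k$, we see that $k^{-1}\int|W(s,\zeta)|^2ds\to0$ for each fixed $\zeta$. Letting $k\to\infty$ in \eqref{eq:absurd} for $Z^k$, we obtain
\[
\langle A_p(Z^0(\cdot,\zeta)-\kappa)\rangle+A_p(1-\kappa)=0\qquad(\zeta\ge0).
\]
The limit $\zeta\to\infty$ gives $\kappa=\frac12$. But $x\mapsto A_p(\frac12+x)+A_p(\frac12-x)$ is strictly decreasing on $[0,\infty)$, because $p<2$. Hence $\langle A_p(\frac12-\cos2\pi s)\rangle<A_p(\frac12)$, which contradicts \eqref{eq:kappa}.

\emph{Step 4: normalization.} Take the profile of Step 3, of period $\Theta$ say, and replace it by $Z(\Theta s,\Theta^{1/p}\zeta)-Z_\infty$. Its boundary value $g$ vanishes somewhere. Indeed, if $\min g>0$, testing with $(\min g-Z)_+$ would give $Z\ge\min g$, contrary to \eqref{eq:decay}; the case $\max g<0$ is symmetric. A translation in $s$ gives $g(0)=0$.
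\end{proof}

We fix this $Z$ and set $\Psi(s,\zeta)=-\int_\zeta^\infty Z(s,\cdot)$. Since $q>\frac32$,
\begin{equation}\label{eq:Psi}
\partial_\zeta\Psi=Z,\qquad\partial_s\Psi=\sigma,\qquad|\Psi|+|\sigma|\le C(1+\zeta)^{-2}.
\end{equation}

\subsection{The layer along a curved wall}

\begin{lem}\label{lem:b}
For $U\in\cU$ and small $\eps$, there is a divergence-free field $b$ which satisfies (i) of Proposition \ref{ppt:layer}, together with $|b|\le C\varpi_\eps$ and
\begin{equation}\label{eq:resb}
\partial_tb-\nu_q\dv A_q(Db)\to0\quad\text{in }L^\infty(0,1;V_r^*).
\end{equation}
\end{lem}

This lemma proves Proposition \ref{ppt:layer} when $\mu=0$.

\begin{proof}
\emph{Step 1: construction.} Let $z$ be smooth on the collar $\{z\le z_0\}$, and let $n=\nabla z$. Fix $\vartheta\in C_c^\infty([0,z_0))$ with $0\le\vartheta\le1$ and $\vartheta=1$ near $0$; we also write $\vartheta$ for $\vartheta(z)$. Tangent fields on $\partial\Omega$ are extended to the collar as constants along the normals. For such a field $a$ and a function $\psi$ supported in the collar we set, following Kato \cite{Kato},
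\[
\cC[\psi,a]=\dv\big(\psi\,(a\otimes n-n\otimes a)\big)=(\partial_n\psi)\,a-(a\cdot\nabla\psi)\,n+\psi\dv(a\otimes n-n\otimes a).
\]
This field is divergence-free. Let $a$ be the extension of $U|_{\partial\Omega}$, and define
\[
\alpha=(|a|^2+\delta)^{1/2},\quad\lambda=\delta\alpha^{-\gamma},\quad\zeta=\frac z\lambda,\quad\kappa=\frac{a\cdot\nabla\lambda}\lambda,\quad X=a+z\kappa n,\quad\ell=\delta^{13/16}.
\]
The function $\lambda$ is the local thickness of the layer. We have $\partial_n\lambda=0$, $X\cdot\nabla\zeta=0$, and
\begin{equation}\label{eq:scales}
c\delta\le\lambda\le\delta^{1-\gamma/2}\le\delta^{5/6}\le\ell\le\delta^{1/2}\le\alpha\le C.
\end{equation}
With $e_0=\cC[\vartheta\lambda,a]$, differentiation gives, for every $j\ge0$,
\begin{equation}\label{eq:symbols}
|\nabla^j\lambda|+\lambda|\nabla^j\kappa|+|\nabla^je_0|\le C_j\lambda\alpha^{-j}.
\end{equation}
The functions $Z,\Psi,\sigma$ are evaluated at $(t/\eps,\zeta)$ unless otherwise indicated. The main part of the layer is
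\[
b_0=-\cC[\vartheta\lambda\Psi,a]=-\vartheta ZX-\Psi e_0 .
\]

On the wall, $b_0=-g(t/\eps)U-\Psi(t/\eps,0)e_0$, and we must remove the last term. Since $\dv e_0=0$, there is a harmonic function $\theta$ in $\Omega$ with $\partial_n\theta=e_0\cdot n$ on $\partial\Omega$. Let $a_1$ be the extension of the tangent field $(e_0-\nabla\theta)|_{\partial\Omega}$. By \eqref{eq:scales} and \eqref{eq:symbols}, $\|e_0\|_{C^j}\le C\delta^{5/6-j/2}$. Interpolation and Schauder estimates give
\[
\|\nabla\theta\|_{C^j}+\|a_1\|_{C^j}\le C\|e_0\|_{C^{j,1/24}}\le C\ell\,\delta^{-j/2}\qquad(j=0,1,2).
\]
Hence $e_1=\cC[z\vartheta(z/\ell),a_1]$ equals $a_1$ on $\partial\Omega$, is supported in $\{z\le z_0\ell\}$, and satisfies $|e_1|\le C\ell$ and $|\nabla e_1|\le C$. We define
\[
b=b_0+\Psi(t/\eps,0)\,(\nabla\theta+e_1).
\]
This field is Lipschitz, divergence-free and equal to $-g(t/\eps)U$ on the wall.

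\emph{Step 2: the strain rate.} We have $\nabla\zeta=(n-\zeta\nabla\lambda)/\lambda$ and
\[
\nabla b_0=-\vartheta\,\partial_\zeta Z\;X\otimes\nabla\zeta-Z\,\nabla(\vartheta X)-Z\,e_0\otimes\nabla\zeta-\Psi\nabla e_0 .
\]
From \eqref{eq:symbols} and $z/\alpha\le\zeta$ we obtain
\[
|X\otimes\nabla\zeta-\lambda^{-1}a\otimes n|\le C(1+\zeta)^2,\qquad|\nabla(\vartheta X)|+|e_0||\nabla\zeta|\le C(1+\zeta),\qquad|\nabla e_0|\le C.
\]
Write $a\odot n=\frac12(a\otimes n+n\otimes a)$ and $G=-\vartheta\lambda^{-1}\partial_\zeta Z\;a\odot n$. By \eqref{eq:decay} and \eqref{eq:Psi},
\begin{equation}\label{eq:G}
|b|+|Db-G|\le\varpi_\eps:=C(1+z/\ell)^{-2}+C\ell\,\delta^{-1/2}.
\end{equation}
Moreover $|G|\le C_Z|a|\lambda(\lambda+z)^{-2}$, where $C_Z$ depends only on $Z$. Integration along the normals gives $\|G(t)\|_1\le C_*\|U\|_\infty$, with $C_*$ independent of $U$. Since $|a|\lambda\le C\delta$ and $\lambda\ge c\delta$, we also have $|G|\le C\delta(\delta+z)^{-2}$. This proves (i).

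\emph{Step 3: the residual.} By \eqref{eq:holder} and \eqref{eq:G}, $A_q(Db)-A_q(G)\to0$ in $L^{r'}(\Omega)$, uniformly in time. So we may replace $Db$ by $G$ in \eqref{eq:resb}. Set $\varsigma=\lambda\sigma/\eps$, so that $|\varsigma|\le C\delta^{-q}\lambda(1+\zeta)^{-2}$. We have $|a\odot n|=|a|/\sqrt2$ and $(\delta/\lambda)^q=\alpha^{2-q}$. With \eqref{eq:Psi} and the definition of $\delta$, this gives
\[
\partial_tb_0=-\cC[\vartheta\varsigma,a],\qquad\nu_qA_q(G)=-2\vartheta^{q-1}\varsigma\,(|a|/\alpha)^{q-2}\,a\odot n .
\]
Since $(\nabla\theta,w)=0$ for $w\in\cV$, we find
\begin{equation}\label{eq:three}
(\partial_tb,w)+\nu_q\int_\Omega A_q(G):Dw=\int_\Omega R:Dw-2\int_\Omega\vartheta\varsigma\;n\cdot(a\cdot\nabla)w+\frac{\sigma(t/\eps,0)}\eps(e_1,w),
\end{equation}
where
\[
R=2\varsigma\,(\vartheta-\vartheta^{q-1})\,a\odot n+2\varsigma\,\vartheta^{q-1}\big(1-(|a|/\alpha)^{q-2}\big)\,a\odot n .
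\]

If $q=2$, then $R=0$. Let $q<2$. The first part of $R$ is supported away from the wall, so it is bounded by $C\delta^{-q}\ell^3$, which tends to $0$. For the second part, the inequality $x^{q-1}-x\le1-x^2$ on $[0,1]$ gives $|a|\,((|a|/\alpha)^{q-2}-1)\le\delta/\alpha\le\delta^{1/2}$. Integrating along the normals, we bound the $L^{r'}$ norm of this part by
\[
C\delta^{\frac12-q}\sup\lambda^{1+\frac1{r'}}\le C\delta^{\frac12-q+(1-\frac\gamma2)\frac{q+1}2}=C\delta^{\frac{(q-1)(2-q)}{4q}}\to0 .
\]

In the second integral on the right of \eqref{eq:three}, we write $a\cdot\nabla=X\cdot\nabla-z\kappa\,\partial_n$ and integrate by parts along $X$. Since $X\cdot\nabla\zeta=0$, we have $X\cdot\nabla\varsigma=\kappa\varsigma$. The identity $\partial_n\nabla\lambda=-\nabla^2z\,\nabla\lambda$ shows that $\partial_n\kappa$ is bounded, so $X$ and $\dv X$ are bounded uniformly in $\eps$. The integral is therefore bounded by $C\int_{\{z<z_0\}}|\varsigma|(|w|+z|\nabla w|)$. By Hardy's inequality, the last two terms of \eqref{eq:three} are bounded by
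\[
C\big(\|z\varsigma\|_{L^{r'}(\{z<z_0\})}+\delta^{-q}\|ze_1\|_{r'}\big)\|\nabla w\|_r\le C\delta^{-q}\ell^{2+\frac1{r'}}\|\nabla w\|_r=C\delta^{\frac{39-19q}{32}}\|\nabla w\|_r .
\]
The exponent is positive for $q\le2$, and \eqref{eq:resb} follows.
\end{proof}

\subsection{A corrector in the case $\mu>0$}

If $\mu>0$, then $q=r=2$, and \eqref{eq:resb} leaves out the stress $\nu A_p(Db)$. This stress need not be small in $L^2$ when $p\ge\frac32$, and we compensate for it by a finite iteration. For a matrix field $R$ on $Q_1$, let $u=\mathcal TR$ solve the Stokes problem
\[
\partial_tu-\mu\dv Du+\nabla\pi=\dv R,\qquad\dv u=0,\qquad u|_{\Sigma_1}=0,\qquad u(0)=0 .
\]
For $1<m<\infty$, the Stokes operator $\mathcal A$ in $L^m$ has domain $W^{2,m}\cap V_m$, it has maximal $L^m$ regularity in time, and the domain of $\mathcal A^{1/2}$ is $V_m$; see \cite{Giga,GS}. By duality $\mathcal A^{-1/2}\mathbb P\dv$ is bounded on $L^m$, and consequently
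\begin{equation}\label{eq:maxreg}
\|\nabla\mathcal TR\|_{L^m(Q_1)}\le C\|R\|_{L^m(Q_1)}.
\end{equation}

\begin{lem}\label{lem:weight}
Let $m>4$ satisfy $(p-1)m'<1$. For $R\in L^m(Q_1)$ and $u=\mathcal TR$,
\[
\|u\|_{L^m(Q_1)}+\sup_t\|u(t)\|+\|z\nabla u\|_{L^m(Q_1)}\le C\|z^{p-1}R\|_{L^m(Q_1)} .
\]
\end{lem}

\begin{proof}
Since $z^{-(p-1)m'}$ is integrable, the trace inequalities on the surfaces parallel to $\partial\Omega$ give
\[
\|z^{1-p}\nabla\psi\|_{m'}\le C\|\psi\|_{W^{2,m'}},\qquad\|z^{1-p}\nabla\psi\|_{m'}\le C\|\psi\|_{H^1}^{1/2}\|\psi\|_{H^2}^{1/2}.
\]
The first inequality and maximal regularity in $L^{m'}$ for the adjoint problem bound $\|u\|_{L^m(Q_1)}$ by duality. The second gives $\|z^{1-p}\nabla\exp(-t\mathcal A)\psi\|_{m'}\le Ct^{-3/4}\|\psi\|$ for $\psi\in H$. As $t^{-3/4}\in L^{m'}(0,1)$, Duhamel's formula bounds $\sup_t\|u(t)\|$.

Extend $u$ and $R$ by zero to negative times. Let $\mathcal Q_\varrho=(t_0-\varrho^2,t_0)\times B(x_0,\varrho)$, with $t_0\le1$ and $B(x_0,2\varrho)\subset\Omega$. We claim that
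\[
\varrho\|\nabla u\|_{L^m(\mathcal Q_\varrho)}\le C\|u\|_{L^m(\mathcal Q_{2\varrho})}+C\varrho\|R\|_{L^m(\mathcal Q_{2\varrho})}.
\]
By scaling we may take $\varrho=1$. Let $\tilde u$ solve the Stokes problem in $\R^N$, starting from rest, with force $\dv(\mathbf 1_{\mathcal Q_2}R)$. Then $\tilde u$ and $\nabla\tilde u$ are bounded in $L^m(\mathcal Q_2)$ by $C\|R\|_{L^m(\mathcal Q_2)}$. The curl of $u-\tilde u$ solves a heat equation in $\mathcal Q_2$, so it is bounded on $\mathcal Q_{3/2}$ by $C\|u-\tilde u\|_{L^m(\mathcal Q_2)}$. The interior div--curl estimate at each time proves the claim. We sum its $m$-th power over a Whitney covering and use $z\le Cz^{p-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ppt:layer} for $\mu>0$]
Take $b$ from Lemma \ref{lem:b}. Set $R_{-1}=0$ and, for $i\ge0$,
\[
u_i=\mathcal TR_{i-1},\qquad R_i=\nu A_p(Db+Du_i).
\]
By \eqref{eq:maxreg}, each $u_i$ has the regularity in (ii). By (i), $zDb\to0$ in every $L^m(Q_1)$. Since $z^{p-1}|R_i|=\nu|zDb+zDu_i|^{p-1}$, Lemma \ref{lem:weight} and induction show that, for each fixed $i$, the fields $u_i$ and $z\nabla u_i$ tend to $0$ in every $L^m(Q_1)$, and $\sup_t\|u_i(t)\|\to0$. So (iii) holds with $u=u_i$.

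Fix $1<m_0<1/(p-1)$ and set $m_i=m_0(p-1)^{-i}$. The field $Db$ is bounded in $L^1(Q_1)$ and tends to $0$ pointwise, so $R_0\to0$ in $L^{m_0}(Q_1)$. By \eqref{eq:holder} and \eqref{eq:maxreg},
\[
\|R_i-R_{i-1}\|_{L^{m_i}(Q_1)}\le C\|R_{i-1}-R_{i-2}\|_{L^{m_{i-1}}(Q_1)}^{p-1}\to0\qquad(i\ge1).
\]
Choose $i$ with $m_i\ge2$ and let $u=u_i$. Then
\[
\partial_tu-\dv\big(\mu Du+\nu A_p(Db+Du)\big)=\dv(R_{i-1}-R_i)\to0\quad\text{in }L^2(0,1;V_2^*).
\]
Adding \eqref{eq:resb} gives (iv).
\end{proof}

\section{Controllability of the quasilinear system}\label{sec:control}

We assume \ref{A1}--\ref{A3}. Controls are supported in $\omega$, so we omit $\chi_\omega$. For a weak solution $y$ and $v\in H$, define
\[
\mathsf E(t)=\frac12\|y^0\|^2+\int_0^t(\varphi,y)-\int_0^t\!\int_\Omega\mathsf S:Dy,\qquad d(t,v)=\big(\|y(t)-v\|^2+2\mathsf E(t)-\|y(t)\|^2\big)^{1/2}.
\]
By \eqref{eq:energy}, $d(t,v)\ge\|y(t)-v\|$, with equality at $t=0$, and $d(t,\cdot)$ is $1$-Lipschitz on $H$. Also, $d(\cdot,0)=\sqrt{2\mathsf E}$ is non-increasing on intervals where $\varphi=0$.

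On some time interval, let $Y$ be continuous with values in $H$, with $Y\in L^m(V_m)$ for all finite $m$ and $\partial_tY\in L^{q'}(V_q^*)$. Since $y\otimes y$ is integrable to a power larger than one, $Y$ is an admissible test field by approximation. Put $w=y-Y$ and
\[
\cE=\tfrac12d(t,Y(t))^2=\mathsf E-(y,Y)+\tfrac12\|Y\|^2,\qquad\rho=\varphi-\partial_tY-\dv(Y\otimes Y)+\dv S(DY).
\]
Then $\cE$ is absolutely continuous. The identity $\int y\otimes y:\nabla Y=\int w\otimes w:DY-\int Y\otimes Y:\nabla w$ gives
\[
\cE'+\int_\Omega(\mathsf S-S(DY)):Dw=-\int_\Omega w\otimes w:DY+\langle\rho,w\rangle .
\]
At $|M|=s>0$, the eigenvalues of the differential of $S$ are $F(s)$ and $(sF(s))'$. Both are at least $c(1+s)^{q-2}$ by \ref{A1}, and also $sF(s)-\tau_*\ge cs(1+s)^{q-2}$. The last bound covers the points where $Dy$ or $DY$ vanishes. Hence, for some $c_0>0$,
\begin{equation}\label{eq:rel}
\cE'+c_0\cD\le-\int_\Omega w\otimes w:DY+\langle\rho,w\rangle,\qquad\cD=\int_\Omega(L+|Dw|)^{q-2}|Dw|^2,\quad L=1+|DY|.
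\end{equation}
If $q<2$, the weight in $\cD$ is small in the boundary layer. The next lemma shows that $\cD$ is still strong enough.

\begin{lem}\label{lem:diss}
There is a constant $K$, depending only on $\Omega$ and $q$, such that
\begin{equation}\label{eq:dissa}
\|\nabla w\|_r\le K\big(\cD^{1/2}\|L\|_1^{1-q/2}+\cD^{1/q}\big).
\end{equation}
Let $0<\delta\le1$, and suppose that $q=2$ or $\|L\|_q\le C\delta^{1/q-1}$. Then, for some $\theta=\theta(q,N)>0$,
\begin{equation}\label{eq:dissb}
\int_\Omega\frac{\delta\,|w|^2}{(\delta+z)^2}\le C\delta^\theta(1+\|w\|)\,\cD .
\end{equation}
\end{lem}

\begin{proof}
For $q=2$ these are the Korn and Hardy inequalities. Let $q<2$. As $r(2-q)=2-r$, H\"older's inequality gives
\begin{equation}\label{eq:twoholder}
\|Dw\|_r^2\le\cD\,(\|L\|_1+\|Dw\|_1)^{2-q},\qquad\|Dw\|_q^2\le\cD\,(\|L\|_q+\|Dw\|_q)^{2-q}.
\end{equation}
The first bound implies \eqref{eq:dissa}, by distinguishing whether $\|Dw\|_r\le\|L\|_1$ or not.

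Set $h=N+2-2N/q$. Assumption \ref{A3} says that $hq>2$, and $h<2$. With $q^*=Nq/(N-q)$ we have $h/q+(2-h)/q^*=1$. The Hardy and Sobolev inequalities then give
\[
\int_\Omega z^{-h}|w|^2\le\|w/z\|_q^h\|w\|_{q^*}^{2-h}\le C\|Dw\|_q^2,\qquad\text{hence}\qquad\int_\Omega z^{-hq/2}|w|^2\le C\|Dw\|_q^q\|w\|^{2-q}.
\]
Note that $\delta(\delta+z)^{-2}\le\delta^{k-1}z^{-k}$ for $0\le k\le2$. If $\|Dw\|_q\le\delta^{1/q-1}$, we take $k=h$. By \eqref{eq:twoholder}, the left side of \eqref{eq:dissb} is at most $C\delta^{h-1-(q-1)(2-q)/q}\cD$, and this exponent is positive since $h-1>(2-q)/q$. Otherwise $\|Dw\|_q^q\le C\cD$, and $k=hq/2$ gives the bound $C\delta^{hq/2-1}\|w\|^{2-q}\cD$.
\end{proof}

\begin{ppt}\label{ppt:steer}
Let $v^0,v^1\in\cV$ and $\eta>0$. For every small enough $\tau>0$, there is $\varphi\in C_c^\infty((0,\tau)\times\omega)^N$ with the following property. If a weak solution has a control equal to $\varphi(\cdot-t_0)$ on $(t_0,t_0+\tau)\subset(0,T)$, and if $d(t_0,v^0)\le\eta$, then $d(t_0+\tau,v^1)\le2\eta$.
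\end{ppt}

\begin{proof}
Let $\tau\le1$. We denote by $K$ constants that depend only on $\Omega$, $F$, $C_*$, $v^0$ and $v^1$. Constants $C$ may also depend on $\eta$, $\tau$ and the choices of Step 1, but not on the integer $k$ of Step 2.

\emph{Step 1: choice of the potential flows.} Let $v(t)=v^0+\frac t\tau(v^1-v^0)$. By Theorem \ref{thm:density}, there are $f_0\in C_c^\infty(B)^N$ and $W_1,\dots,W_I\in\cU$ such that
\begin{equation}\label{eq:target}
\|f_0+\dv\Pi-\partial_tv\|_{V_r^*}\le1,\qquad\Pi=\sum_{i=1}^IA_p(DW_i).
\end{equation}
For an integer $J\ge3I$, define $\Lambda\in\R$ by $\nu\langle A_p(g)\rangle(2^{p-1}-2)A_p(\Lambda)=J$. Let $U_1,\dots,U_J$ be the list made of the triples $2\Lambda W_i,-\Lambda W_i,-\Lambda W_i$ and of $J-3I$ zero fields. Write $U_j=\mathbb Pf_j$ with $f_j\in C_c^\infty(B)^N$. Then
\begin{equation}\label{eq:means}
\sum_{j=1}^JU_j=0,\qquad\frac\nu J\langle A_p(g)\rangle\sum_{j=1}^JA_p(DU_j)=\Pi .
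\end{equation}
We fix $J$ so large that
\begin{equation}\label{eq:J}
\frac1J\sum_{j=1}^J(1+\|U_j\|_{C^1})^{2-q}\le2 .
\end{equation}
This is automatic if $q=2$. If $q=p$, it is possible because $|\Lambda|^{2-p}/J=O(J^{(3-2p)/(p-1)})$ and $p>\frac32$.

\emph{Step 2: the controls and the comparison fields.} For $k\ge1$, divide $(0,\tau)$ into $kJ$ equal intervals, labelled cyclically by $1,\dots,J$, and let $j(t)$ be the label at time $t$. Let $\beta_j=b_j+u_j$ be the layer associated with $U_j$ by Proposition \ref{ppt:layer}. Choose $\eps=\eps_k$ such that $\tau/(kJ\eps)$ is an integer, and so small that $k\max_j\sup_t\|\beta_j(t)\|\to0$ as $k\to\infty$. We write $g_k(t)=g(t/\eps)$, and we write $U,f,\beta,b,u,\varpi_\eps$ for the objects of label $j(t)$. Define
\[
Y=v+g_kU+\beta,\qquad\widetilde\varphi_k=f_0+g_k'f+g_k^2\big((U\cdot\nabla)U-\tfrac12\nabla|U|^2\big).
\]
On each of the $kJ$ intervals, $Y$ vanishes on the wall and is admissible in \eqref{eq:rel}. As $g_k$ vanishes at the ends of these intervals, the sum of the $L^2$ norms of the jumps of $Y$ tends to $0$. For the same reason, $Y(0)\to v^0$ and $Y(\tau)\to v^1$ in $H$.

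The force $\widetilde\varphi_k$ is bounded. It is supported in $B$, because $U$ is a gradient outside the support of $f$. We choose $\varphi_k\in C_c^\infty((0,\tau)\times\omega)^N$ with $\varphi_k-\widetilde\varphi_k\to0$ in $L^{q'}(0,\tau;L^2(\Omega))$.

Let $S_b(M)=S(M)-\mu M-\nu A_p(M)$, which is bounded by \ref{A2}. Gradients vanish in $V_r^*$, and $f-U$ is a gradient. Hence, on each interval, the residual of $Y$ for the control $\varphi_k$ is
\[
\rho=(f_0+\dv\Pi-\partial_tv)+\dv R_k+\dv\Theta_k+o_k,
\]
where
\begin{align*}
R_k&=\mu Dv-v\otimes v+\nu\big(A_p(Dv+g_kDU)-A_p(g_kDU)\big)+S_b(DY),\\
\Theta_k&=\nu A_p(g_k)A_p(DU)-\Pi+g_k\,(\mu DU-v\otimes U-U\otimes v),\\
o_k&=\varphi_k-\widetilde\varphi_k-\partial_t\beta+\dv\big(\mu D\beta+\nu A_p(D\beta)\big)+\dv\big((Y-\beta)\otimes(Y-\beta)-Y\otimes Y\big)\\
&\quad+\nu\dv\big(A_p(DY)-A_p(D\beta)-A_p(DY-D\beta)\big).
\end{align*}
By \eqref{eq:holder}, $|R_k|\le K$ whatever the size of $U$, and $|\Theta_k|\le C$. The last bracket in $o_k$ is bounded by $C\min\{1,|D\beta|^{p-1}\}$, since $|DY-D\beta|\le C$. Parts (iii) and (iv) of Proposition \ref{ppt:layer} thus give
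\begin{equation}\label{eq:ok}
o_k\to0\quad\text{in }L^{q'}(0,\tau;V_r^*).
\end{equation}

Suppose that no $\varphi_k$ has the required property. For each $k$ there is then a weak solution which, after $t_0$ is translated to $0$, has control $\varphi_k$ on $(0,\tau)$ and satisfies
\begin{equation}\label{eq:bad}
d(0,v^0)\le\eta,\qquad d(\tau,v^1)>2\eta .
\end{equation}
We apply \eqref{eq:rel} to these solutions, with $k$ large.

\emph{Step 3: a bound independent of $k$.} By Proposition \ref{ppt:layer}(i) and (ii), we have $\|L\|_1^{2-q}\le K(1+\|U\|_{C^1})^{2-q}$, and the hypothesis of \eqref{eq:dissb} holds. From \eqref{eq:dissa}, \eqref{eq:target} and Young's inequality we get $\|\nabla w\|_r^q\le C(1+\cD)$ and
\[
\langle f_0+\dv\Pi-\partial_tv+\dv R_k,w\rangle\le K\|\nabla w\|_r\le\frac{c_0}4\cD+K(1+\|U\|_{C^1})^{2-q}.
\]
As long as $\cE\le\delta^{-\theta}$, estimate \eqref{eq:dissb} gives, for large $k$,
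\[
\Big|\int_\Omega w\otimes w:Db\Big|\le\frac{c_0}8\cD+\int_\Omega\varpi_\eps|w|^2 .
\]
The field $u$ is present only if $q=2$. In that case we integrate by parts and use $\|w\|_{10/3}\le C\|w\|^{2/5}\|\nabla w\|^{3/5}$:
\[
\Big|\int_\Omega w\otimes w:Du\Big|\le\|u\|_5\|w\|_{10/3}\|\nabla w\|\le\frac{c_0}8\cD+C\|u\|_5^5\|w\|^2 .
\]
Therefore, as long as $\cE\le\delta^{-\theta}$, we have on each interval
\begin{equation}\label{eq:main}
\cE'+\frac{c_0}2\cD\le K\cE+K(1+\|U\|_{C^1})^{2-q}+\mathcal I_k,
\end{equation}
where
\[
\mathcal I_k=-g_k\int_\Omega w\otimes w:DU-\int_\Omega\Theta_k:Dw+\int_\Omega\varpi_\eps|w|^2+C\|u\|_5^5\|w\|^2+\langle o_k,w\rangle .
\]
We first use the rough bound
\[
|\mathcal I_k|\le\frac{c_0}4\cD+C\big(1+\|u\|_5^5+\|o_k\|_{V_r^*}^{q'}\big)(1+\cE).
\]
The factor of $1+\cE$ is bounded in $L^1(0,\tau)$. The sum of the absolute values of the jumps of $\sqrt\cE$ tends to $0$, so the same is true for $\log(1+\cE)$. Gronwall's lemma gives $\cE\le C$ up to the first time at which $\cE$ would exceed $\delta^{-\theta}$. Since $\delta\to0$, there is no such time for large $k$. Thus \eqref{eq:main} holds throughout $(0,\tau)$, the functions $\mathcal I_k$ are bounded in $L^1(0,\tau)$, and
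\begin{equation}\label{eq:bounds}
\sup_t\cE+\int_0^\tau\big(\cD+\|\nabla w\|_r^q\big)\le C .
\end{equation}

\emph{Step 4: averaging.} We now write $w_k$ and $\cE_k$. On each interval,
\[
\partial_tw_k=\rho+\dv\big(\mathsf S-S(DY)-y\otimes y+Y\otimes Y\big),\qquad|\mathsf S-S(DY)|\le C(1+|Dw_k|).
\]
So, for $\psi\in\cV$, the function $(w_k,\psi)$ is the sum of a function bounded in $W^{1,q}(0,\tau)$ and a step function tending uniformly to $0$. Along a subsequence, $(w_k,\psi)$ converges uniformly for every $\psi\in H$. By \eqref{eq:bounds} and the compactness of $V_r\subset H$, the usual Aubin--Lions argument shows that $w_k$ converges in $L^q(0,\tau;H)$, hence in $L^2(Q_\tau)$.

It follows that, for every continuous matrix field $M$ on $\overline{Q_\tau}$, the functions
\[
t\mapsto\int_\Omega w_k\otimes w_k:M\qquad\text{and}\qquad t\mapsto\int_\Omega M:Dw_k
\]
converge strongly in $L^1(0,\tau)$. For the second one, approximate $M$ uniformly by smooth fields, use \eqref{eq:bounds}, and integrate by parts. On the other hand, for each label $j$ and each continuous function $h$,
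\[
\mathbf 1_{\{j(t)=j\}}\,h(g_k)\ \rightharpoonup\ \frac1J\langle h(g)\rangle\quad\text{weakly-$*$ in }L^\infty(0,\tau).
\]
By \eqref{eq:means}, the first two terms of $\mathcal I_k$ have integrals over $(0,t)$ tending to $0$, for every $t$. The other three terms tend to $0$ in $L^1(0,\tau)$, by the strong convergence of $w_k$, Proposition \ref{ppt:layer}, \eqref{eq:ok} and \eqref{eq:bounds}.

We integrate \eqref{eq:main}, and use \eqref{eq:J} and Fatou's lemma. The bounded function $\overline\cE=\limsup\cE_k$ satisfies
\[
\overline\cE(t)\le\frac{\eta^2}2+K\tau+K\int_0^t\overline\cE\qquad(0\le t\le\tau).
\]
With \eqref{eq:bad}, this gives $2\eta^2\le\overline\cE(\tau)\le(\eta^2/2+K\tau)\exp(K\tau)$. Since $K$ does not depend on $\tau$, this is false for all small $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Choose $v^0,v^1\in\cV$ with $\|y^0-v^0\|\le\eta$ and $\|y^1-v^1\|\le\eta$. Proposition \ref{ppt:steer} for the pair $(v^0,0)$ gives a control on $(0,\tau_1)$, with $\tau_1<T/2$, such that $d(\tau_1,0)\le2\eta$ for every weak solution. The same proposition for the pair $(0,v^1)$, with $2\eta$ in place of $\eta$, gives a control of duration $\tau_2<T/2$, which we apply on $(T-\tau_2,T)$. In between we take $\varphi=0$, so that $d(T-\tau_2,0)\le2\eta$. Then $d(T,v^1)\le4\eta$ and $\|y(T)-y^1\|\le5\eta$. As $\eta$ is arbitrary, the theorem follows.
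\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $m=\max\{p,\frac32\}$, so that $m<2$ and $m\le q$. The hypothesis and \ref{A1} give $s^2F(s)\ge cs^m$ for all $s>0$. By the Korn and Sobolev inequalities, $\int_\Omega\mathsf S:Dy\ge c_1\|y\|^m$ for some $c_1>0$. Choose $\eta>0$ so small that
\[
3c_1^{-1}\sum_{i\ge0}(2^{1-i}\eta)^{2-m}<T/4 .
\]
We use the first control of the previous proof and extend it by zero. Every weak solution then satisfies $\|y(t)\|\le2\eta$ for $t\ge T/2$.

Call $t_0\in(T/2,T)$ good if \eqref{eq:energy} holds from $t_0$; almost every time is good. Let $t_0$ be good, with $\|y(t_0)\|\le\varrho$ for some $\varrho>0$. By \eqref{eq:energy}, $\|y\|\le\varrho$ on $[t_0,T]$, and the subset of $[t_0,T]$ on which $\|y\|>\varrho/2$ has measure at most $2c_1^{-1}\varrho^{2-m}$. So the interval $(t_0,t_0+3c_1^{-1}\varrho^{2-m})$, if contained in $(0,T)$, contains a good time at which $\|y\|\le\varrho/2$. We start from a good time in $(T/2,3T/4)$ with $\varrho=2\eta$ and iterate. By the choice of $\eta$, all the times obtained are smaller than $T$. Hence $\|y(T)\|\le2^{1-i}\eta$ for every $i$, and $y(T)=0$.
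\end{proof}

\begin{proof}[Proof of Proposition \ref{ppt:scalar}]
Let $\psi\in C_c^\infty(\Omega\setminus\overline\omega)$ be non-negative and not identically zero, and let $y^0=\Lambda\psi$ with $\Lambda>0$. The function $\mathsf u(t)=\Lambda^{-1}\mathsf v(\Lambda^{2-p}t)$ solves the uncontrolled equation outside $\overline\omega$, and $\mathsf u(0)=\psi$. Set $m=2p/(2-p)$ and $I(t)=\int_\Omega(\mathsf u-\psi)^2\psi^m$. Testing with $(\mathsf u-\psi)\psi^m$ gives
\[
\frac12I'+\int_\Omega|\nabla\mathsf u|^p\psi^m\le\int_\Omega|\nabla\mathsf u|^{p-1}|\nabla\psi|\big(\psi^m+m|\mathsf u-\psi|\psi^{m-1}\big).
\]
Since $m-p=mp/2$, Young's inequality yields
\[
I'\le C+C\int_\Omega|\mathsf u-\psi|^p\psi^{m-p}\le C(1+I),
\]
where $C$ depends neither on $\Lambda$ nor on $\varphi$. As $I(0)=0$, we get $I(\Lambda^{p-2}T)\to0$ when $\Lambda\to\infty$, uniformly in $\varphi$. Thus $\|\mathsf v(T)\|\ge c\Lambda$ for all large $\Lambda$ and all $\varphi$.
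\end{proof}

\section{Conclusion and perspectives}

Under \ref{A1}--\ref{A3}, a shear-thinning fluid with no-slip walls can be steered approximately between any two states of finite energy, in any time and from any open set. If its viscosity is at least of order $s^{p-2}$ near $s=0$, it can also be stopped exactly in any time. In this range, the strategy proposed in \cite{CL} therefore succeeds for fluids, although it fails for the singular scalar $p$-Laplacian.

Several cases are not covered. For $\mu=0$, weak solutions exist as soon as $p>\frac{2N}{N+2}$, whereas we need $p>\frac{2(N+1)}{N+2}$ in Lemma \ref{lem:diss}, and $p>\frac32$ in Section \ref{sec:layer} and in \eqref{eq:J}. For Bingham fluids the non-Newtonian part of the stress is bounded, so our oscillations cannot make its mean large. For Carreau--Yasuda fluids we obtain only approximate controllability, since the stopping time argument does not apply. Finally, the proof relies on the Hahn--Banach theorem and on compactness, and it gives no estimate of the cost of the controls.

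\end{document}
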